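# What Must Be Memorized and Why: Influence Determines the Cost of Not Memorizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Zhang measured the influence of individual training examples on the test predictions of neural networks and offered the results as evidence that accurate learning requires memorization. A measurement on one algorithm, however, does not obviously constrain other algorithms, and existing proofs of necessity concern specially structured problems.

We characterize when memorization is necessary in an arbitrary classification problem. Allowing unlabeled data and a factor $1+o(1)$ in the sample size $m$, an accuracy is attainable with $o(m)$ bits of information about the training set if and only if it is attainable with vanishing total influence on test predictions. When the input distribution is known, this gives an exact formula for the cost of not memorizing. We also prove a memorization lower bound for all near-optimal learners, tight in general up to a logarithm, that can be read off the influences of any one of them. Finally, we show that high-influence pairs are the only obstruction to removing label memorization. This is a converse to the long tail theory.

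## 1 Introduction

Trained models often reveal which examples they were trained on [SSSS17]. It matters whether this is a defect of current algorithms or part of the price of accuracy. Feldman [Fel20] showed that memorization is necessary for a mixture of subpopulations with long-tailed frequencies and independent labels. Later works proved information-theoretic versions of this conclusion for clustering, estimation and convex optimization problems [BBFST21, ADHLR24, FKL25, FLT26]. Each proof uses the structure of its problem, and one cannot check that a natural dataset has that structure.

Feldman and Zhang [FZ20] approached the question experimentally. They trained thousands of models on random subsets of a dataset and estimated the influence of each training example on each test prediction. Many test points turned out to depend strongly on a single training example, as the long tail theory predicts.

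The experiment leaves two gaps. Large influences show that one algorithm depends on its sample, but a better algorithm might not. Small influences would not settle the matter either, since memorization might be needed for a reason the experiment cannot see. We ask what influences imply about the necessity of memorization when no generative model is assumed.

### 1.1 Overview

Consider the vector of influences of all training examples on a random test point. We show that its $\ell_2$ norm governs memorization of information and its $\ell_\infty$ norm governs memorization of labels.

Our main result (Theorem 3.1) concerns four properties of a learner with $m$ examples:

- its model has $o(m)$ mutual information with the training set;
- its model reveals $o(m)$ bits about which candidate examples were used;
- its influence vector has $\ell_2$ norm $o(1)$;
- models trained on independent samples make nearly the same predictions.

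A learner with any one of these properties can be converted into a learner with all four. The conversion uses unlabeled data and $(1+o(1))m$ labeled examples, and it loses $o(1)$ in accuracy. The factor $1+o(1)$ is essential: with $m/\varepsilon$ examples, subsampling and averaging make each of these quantities $O(\varepsilon)$ on every problem of bounded description length per example.

The equivalence determines the cost of not memorizing (Theorem 3.2). Let a Bayesian learner draw a distribution from its posterior and use it to generate a new sample for a successor, who does the same. The accuracy attainable without memorization is exactly the accuracy that survives many such generations.

The main idea is that *a learner that does not memorize can be ensembled almost for free*. If its output says little about its sample, then the model it would have produced on an independent sample can also be obtained from a small perturbation of the sample at hand. A small validation set then finds something as good as the average of two independent runs. So a learner whose predictions depend on its sample either memorizes or can be improved. For near-optimal learners this gives a lower bound of about $m$ times the total squared influence, whenever that quantity is comparable to the slope of the learning curve (Corollary 3.4).

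For label memorization, we show that a learner without high-influence pairs can be made stable on all datasets and all inputs at no cost in accuracy (Theorem 3.5). The two kinds of memorization differ. On a simple linear problem, beating random guessing requires $\Omega(m)$ bits of membership information but no label memorization (Proposition 3.6).

### 1.2 Related Work

Brown et al. [BBFST21] measure memorization by the mutual information between model and sample given the distribution. The closest general lower bounds are those of Feldman, Kornowski and Lyu [FKL25] and of Feldman, Lyu and Talwar [FLT26]. They derive memorization from strong data processing inequalities, which must be established for each problem. Our criterion is necessary as well as sufficient, and our lower bounds hold for the smaller conditional mutual information of [SZ20]. Attias et al. [ADHLR24] bound that quantity for particular convex problems. The first three works also capture memorization of high-dimensional features, which we set aside by supplying unlabeled data. Cheng and Barber [CB26] study when small training error is necessary in linear models.

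Bun et al. [BGH+23] prove equivalences among replicability, privacy and related notions, with a quadratic overhead in some directions. In [FLT26], a replicable learner is converted into a low-information one using twice the sample. Small variance is a form of the approximate replicability of Hopkins, Impagliazzo and Ye [HIY25], who obtain it by averaging many runs on fresh data. We are not aware of an earlier reduction from sublinear information to small variance that preserves the sample size. Bagging gives stability on average over the removed example [SBW24], whereas Theorem 3.5 gives it for every example.

We use several known ideas. The coupling in Lemma 2.1 is a variant of Marton's [Mar86], and its use resembles the reverse hypercontractivity method of [LHV20]. Eaton et al. [EGH+26] bound the disagreement of two models through the loss of their midpoint. Our selection rules are those of Catoni [Cat04, Cat07]. The distillation step combines enumeration of labelings [HKLM22], noisy labeling of public data [PAE+17] and noise calibrated to variance [FS18]. The last step of Theorem 3.5 is a distance-to-instability construction [TS13, LRSS25]. The chain in Theorem 3.2 is known as iterated learning [GK07], and its operator is that of a two-block Gibbs sampler [LWK94].

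## 2 Measures and the Simulation Procedure

In this section we define the quantities to be compared and describe the procedure behind our lower bounds.

**Setting:** The input space $X$ and label set $Y$ are finite, with $c=|Y|\ge2$. No bound depends on $|X|$. A *model* is a map $h$ from $X$ to probability vectors on $Y$. For a distribution $P$ on $X\times Y$ we write $\|h\|^2=\mathbb E_{x\sim P_X}|h(x)|^2$, where $|\cdot|$ is the Euclidean norm. Logarithms are natural.

Datasets are multisets. A *sample of size $m$* consists of $\mathrm{Poisson}(m)$ independent draws from $P$. A *$p$-thinning* keeps each example independently with probability $p$, and so produces a sample of size $pm$.

A *learner* $\mathcal A$ has a sample size $m\ge1$ and maps each dataset $T$ to a countably supported distribution $\mathcal A(T)$ over models. Its mean prediction is $f(T)=\mathbb E_{h\leftarrow\mathcal A(T)}h$. It may also use a *public input* consisting of independent unlabeled draws from $P_X$. We say the *marginal is known* if the public input includes $P_X$ itself.

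A *problem* is a prior $\Pi$ over distributions $P$, possibly a point mass. **Every quantity below is computed with $P$ and the public input fixed, and then averaged over both.**

A *loss* $\ell(u,y)\in[0,1]$ is convex and $2$-Lipschitz in the probability vector $u$. We write $L(h)$ and $L(\mathcal A)$ for expected test loss. The main examples are the classification error $1-u_y$ and the squared loss $\frac12|u-e_y|^2$, for which we write $\mathtt{err}$ and $\mathtt{sq}$.

**Influence and memorization measures:** Fix $p\in(0,1)$; the experiments in [FZ20] use $0.7$. Draw a sample $S=(z_i)$ of size $m/p$, let $S_J$ be a $p$-thinning with index set $J$, and let $h\leftarrow\mathcal A(S_J)$. The influence of $z_i$ is
$$v_i=\mathbb E[h\mid S,\ i\in J]-\mathbb E[h\mid S,\ i\notin J].$$
The number $v_i(x)_y$ is the subsampled influence of [FZ20] on the test example $(x,y)$, with independent thinning in place of subsets of fixed size. For $x\sim P_X$ define
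$$\mathtt{infl}_2(\mathcal A)=\mathbb E\sum_i|v_i(x)|^2,\qquad \mathtt{infl}_\infty(\mathcal A)=\mathbb E\max_i|v_i(x)|.$$
For a sample $T$ of size $m$ and $h\leftarrow\mathcal A(T)$, define
$$\mathtt{var}(\mathcal A)=\mathbb E\|h-\mathbb Eh\|^2,\qquad \mathtt{info}(\mathcal A)=I(h;T)/m.$$
Finally, in the subsampling experiment with rate $1/2$, define
$$\mathtt{leak}(\mathcal A)=I(h;J\mid S)/m.$$
Thus $\mathtt{info}$ is the measure of [BBFST21] per example, and $\mathtt{leak}$ is the membership information per example in the sense of [SZ20].

By data processing, $\mathtt{leak}\le\mathtt{info}$. Bessel's inequality for the independent indicators of $J$ gives
$$p(1-p)\sum_i|v_i(x)|^2\le \mathbb E_J\big|f(S_J)(x)-\mathbb E_Jf(S_J)(x)\big|^2. \tag{1}$$
Hence $\mathtt{infl}_\infty^2\le\mathtt{infl}_2\le\mathtt{var}/(p(1-p))$.

**Simulating an independent run:** Let $T$ be a sample of which we see only the inputs $W$. We want to imitate $\mathcal A(T)$ using a different labeled sample.

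> **Algorithm 1** (Simulation)
>
> **Require:** learner $\mathcal A$, dataset $S$, unlabeled dataset $W$, parameters $\eta\in(0,1]$ and $t\in(0,1/2]$.
>
> 1. Keep each example of $S$ with probability $1/(1+\eta)$.
> 2. Add each point of $W$ with probability $t$, giving it a uniformly random label.
> 3. Run $\mathcal A$ on the resulting dataset.

Let $Q_{S,W}$ denote the output distribution.

**Lemma 2.1.** *Let $T$ and $S$ be independent samples of sizes $m$ and $(1+\eta)m$, and let $W$ be the inputs of $T$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathcal A(T)\,\|\,Q_{S,W}\big)\le\xi m,\qquad\text{where}\quad \xi=\frac{52}{\eta}\,\mathtt{leak}(\mathcal A)\log\frac ct+2t.$$

The proof is in Appendix A. Guessing all the labels of $T$ would cost $m\log c$. For a learner that does not memorize, the cost falls to $o(m)$, which $o(m)$ validation examples can repay.

## 3 Results

### 3.1 Equivalence of memorization and influence

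**Theorem 3.1.** *For all $\varepsilon,p\in(0,1)$ and $c\ge2$ there are $\delta>0$ and $C$ with the following property. Let $\mathcal A$ be a learner with sample size $m$, let $\ell$ be a loss, and let $\mu$ be any one of $\mathtt{info}$, $\mathtt{leak}$, $\mathtt{infl}_2$, $\mathtt{var}$. There is a learner $\mathcal B$ with sample size $(1+\varepsilon)m$, using at most $Cm$ additional unlabeled points in expectation, such that on every problem with $\mu(\mathcal A)\le\delta$,*
$$L(\mathcal B)\le L(\mathcal A)+\varepsilon\qquad\text{and}\qquad \mathtt{info}(\mathcal B),\ \mathtt{leak}(\mathcal B),\ \mathtt{infl}_2(\mathcal B),\ \mathtt{var}(\mathcal B)\le\varepsilon.$$

The constants do not depend on $m$, $X$ or $\mathcal A$, and $\mathcal B$ does not depend on the problem. The proof is in Appendix B.

The change of learner is needed. For instance, a learner can hide its whole sample in the low-order digits of its predictions while having negligible influences.

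Unlabeled data is needed too. Let $\theta\in\{\pm1\}^M$ be uniform, with $M\gg m$. With probability $1/m$ an example has the string $\theta$ itself as its input, and otherwise it is $(x,\theta_x)$ for a uniform $x\in[M]$. The learner that uses $\theta$ when it sees it, and guesses otherwise, has $\mathtt{info}\le1/m$ and error about $1/(2e)$. A learner with sample size at most $2m$ and no public input misses $\theta$ with probability at least $e^{-2}$, and then errs with probability $1/2-o(1)$. By Cauchy–Schwarz its overall error is at least $1/2-e\sqrt{\mathtt{var}}-o(1)$.

### 3.2 The exact cost of not memorizing

Suppose the marginal is known. Start from $P_0\sim\Pi$. Given $P_i$, draw a sample of size $n$ from it, and draw $P_{i+1}$ from the posterior of $\Pi$ given that sample and the marginal. Let $\mathtt{err}_j(n)$ be the smallest error with which $y$ can be predicted from $x$ and $P_j$ when $(x,y)\sim P_0$. This quantity depends only on the problem and is nondecreasing in $j$.

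**Theorem 3.2.** *The following hold for all $m$ and all problems with known marginal.*

*(a) For all $\varepsilon,j,c$ there is $\delta>0$ such that every learner with sample size $m$ and $\mathtt{leak}\le\delta$ has error at least $\mathtt{err}_j((1+\varepsilon)m)-\varepsilon$.*

*(b) For all $\varepsilon,c$ there is $j$ such that some learner with sample size $m$ and $\mathtt{info}\le\varepsilon$ has error at most $\mathtt{err}_j(m)+\varepsilon$.*

*Neither $\delta$ in (a) nor $j$ in (b) depends on $m$ or on the problem.*

Up to the slack in sample size, the best error without memorization is therefore $\mathtt{err}_j$ for a large constant $j$. The proof is in Appendix C.

As an illustration, give the points of $X$ independent, uniform and noiseless labels, as in the basic long tail model. A label survives a generation if its point is sampled and is redrawn otherwise. Therefore
$$\mathtt{err}_j(n)=\Big(1-\frac1c\Big)\sum_xP_X(x)\Big[1-\big(1-e^{-nP_X(x)}\big)^j\Big].$$
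Without memorization, the entire mass of points with bounded expected count is lost to guessing. Theorem 3.2 extends this calculation to arbitrary dependence among labels and arbitrary noise.

### 3.3 How much must a near-optimal learner memorize?

For squared loss, a single ensembling step gives a bound with polynomial dependence on all parameters.

**Theorem 3.3.** *Let $\mathcal A$ have sample size $m$, and let $\eta,t,\xi$ be as in Lemma 2.1. There is a learner $\mathcal A^+$ with sample size $(1+2\eta)m$, using $2m$ additional unlabeled points in expectation, such that on every problem*
$$\mathtt{sq}(\mathcal A^+)\le\mathtt{sq}(\mathcal A)-\tfrac14\mathtt{var}(\mathcal A)+4\xi/\eta.$$

When the marginal is known, let $\mathtt{opt}(n)$ be the least squared loss at sample size $n$. It is attained by the posterior mean $f^*$ of the conditional label distribution.

**Corollary 3.4.** *Suppose the marginal is known and $V=\mathtt{var}(f^*)>0$ at sample size $m$. Let $\beta\ge V$ satisfy $\mathtt{opt}(m)-\mathtt{opt}((1+s)m)\le\beta s$ for all $s\in(0,1]$. Then every learner with sample size $m$ and $\mathtt{sq}(\mathcal A)\le\mathtt{opt}(m)+V/48$ has*
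$$\mathtt{leak}(\mathcal A)=\Omega\left(\frac{V^3}{\beta^2\log(c\beta/V^2)}\right),$$
*with an absolute implied constant.*

Both proofs are in Appendix D. If $\beta=O(V)$, the model must contain $\Omega(mV/\log(c/V))$ bits of membership information. For example, if both the slope and the variance are of order $m^{-a}$, memorization grows at least as $m^{1-a}$, up to a logarithm.

Only the logarithm can be improved in general. Take $d\le m/2$ points of mass $1/m$ with independent uniform binary labels, and put the remaining mass on a point with a known label. Then $V$ and $\beta$ are $\Theta(d/m)$. Given $P$, the predictor $f^*$ takes at most $2^d$ values, so it leaks at most $d$ bits.

The quantity $V$ can be bounded from below using any good learner. If $\mathcal A_0$ has squared loss $\mathtt{opt}(m)+e_0$, its mean prediction is within mean squared distance $2e_0$ of $f^*$. Applying (1) to the difference gives
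$$\mathbb E\sum_i|v_i(x)-v_i^*(x)|^2\le\frac{2e_0}{p(1-p)}, \tag{2}$$
where $v_i^*$ are the influences of $f^*$. In particular,
$$\sqrt V\ge\sqrt{p(1-p)\,\mathtt{infl}_2(\mathcal A_0)}-\sqrt{2e_0}.$$
So the influences of one near-optimal learner certify memorization by all of them. Inequality (2) is also consistent with the agreement between architectures reported in [FZ20].

### 3.4 High-influence pairs and label memorization

The label memorization value of [Fel20, FZ20] is the leave-one-out influence of an example on its own input. This value alone is easy to suppress: when queried at $x$, ignore the training examples located exactly at $x$. A meaningful guarantee must cover nearby inputs as well.

We therefore call a learner *$\varepsilon$-stable* if $|f(T+z)(x)-f(T)(x)|\le\varepsilon$ for every dataset $T$, example $z$ and input $x$. All memorization values of such a learner are at most $\varepsilon$, including those of outliers and mislabeled examples. It also has $\mathtt{infl}_\infty\le\varepsilon$. The next theorem is the converse.

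**Theorem 3.5.** *For all $\varepsilon,p\in(0,1)$ there is $\delta>0$ with the following property. For every learner $\mathcal A$ with sample size $m$ there is an $\varepsilon$-stable learner $\mathcal B$, with sample size $(1+\varepsilon)m$ and no additional public input, such that $L(\mathcal B)\le L(\mathcal A)+\varepsilon$ for every loss and every problem with $\mathtt{infl}_\infty(\mathcal A)\le\delta$.*

The proof is in Appendix E. In the other direction, (2) shows that when the marginal is known, every $\gamma$-stable learner with sample size $m$ has excess squared loss at least $\frac12p(1-p)(\mathtt{infl}_\infty(f^*)-\gamma)_+^2$.

By (1), a test point has at most $1/(p(1-p)\tau^2)$ training examples of influence at least $\tau$. Thus label memorization is necessary only when a constant fraction of test points depend strongly on a bounded number of training examples. This is the situation that the long tail theory describes.

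### 3.5 Is a long tail the only reason to memorize?

For membership information it is not. Let $x$ and $\theta$ be uniform in $\{\pm1\}^d$, and let $y\in\{\pm1\}$ have conditional mean $\frac12\sin(\langle\theta,x\rangle/\sqrt d)$.

**Proposition 3.6.** *There is an absolute constant $a>0$ such that the following hold for this problem and every $\varepsilon\in(0,1)$.*

*(a) For large $d$, an $\varepsilon$-stable learner with sample size $(1+\varepsilon)d$ has error at most $\frac12-a+\varepsilon$.*

*(b) Every learner with sample size $d$ and error at most $\frac12-\varepsilon$ has $\mathtt{leak}\ge\delta(\varepsilon)>0$.*

Here many small influences add up to a constant $\ell_2$ norm. The proof is in Appendix F.

## 4 Discussion

The experiment of Feldman and Zhang was designed to test one generative model. The results above show that the quantities it measures decide the necessity of memorization without that model. They also suggest a change in what is reported. Counting pairs above a threshold is the right test for label memorization, but it discards small influences that can force just as much membership leakage. The sum of squared influences retains them.

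The results have limits. The transformations are not computationally efficient. The thresholds $\delta$ in Theorems 3.1, 3.2 and 3.5 are very small, and the constants in Corollary 3.4 are too large to give useful numbers on current benchmarks. We also cannot verify that a given network is nearly optimal. Without that assumption, Theorem 3.3 says only that a learner with substantial variance either memorizes or can be beaten using slightly more labeled data. It remains open whether the improvement can be found efficiently, and whether $\delta$ in Theorem 3.1 can be polynomial in $\varepsilon$.

## A Proof of Lemma 2.1

If $Z_1,\dots,Z_n$ are independent, then $I(h;Z_i\mid Z_J)$ is nondecreasing in the set $J\not\ni i$. With the chain rule this gives two standard bounds:
$$I(h;Z)\le\sum_iI(h;Z_i\mid Z_{-i}),\qquad I(h;Z_J\mid J)\le s\,I(h;Z). \tag{3}$$
In the second, $J$ is independent of $(h,Z)$ and contains each index with probability $s$.

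The claimed bound is affine in $\mathtt{leak}$, so we may fix $P$ and the public input. Put $r=m\cdot\mathtt{leak}(\mathcal A)$. List $U=S+T$ in random order, and let $b_i=1$ if its $i$th entry comes from $T$. Given $U$, the $b_i$ are independent with mean $\pi=1/(2+\eta)$. Let $h\leftarrow\mathcal A(T)$.

**Information in the larger pool.** Let $J$ contain each index independently with probability $s=\eta/(1+\eta)$, and put $O=\{i\in J:b_i=0\}$. The entries outside $O$ form a sample of size $2m$, of which $T$ is a $1/2$-thinning. By (3),
$$I(h;b\mid U)=I(h;O\mid U)+I(h;b\mid U,O)\le s\,I(h;b\mid U)+r.$$
The left side is finite, so $I(h;b\mid U)\le2r$.

**The coupling.** Given $(U,h)$, let $\nu$ be the posterior law of $b$. We generate $b$ and a second vector $b'$ one coordinate at a time. Put
$$\alpha_i=\nu(1\mid b_{<i}),\qquad \alpha_i'=\nu(1\mid b'_{<i}),$$
the conditional probabilities that coordinate $i$ equals $1$ after each prefix. Draw $u_i$ uniformly from $[0,1]$, and set $b_i=\mathbf 1\{u_i>1-\alpha_i\}$ and $b_i'=\mathbf 1\{u_i\le\alpha_i'\}$. Both vectors have law $\nu$.

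Let $\Delta_i=|\alpha_i-\pi|+|\alpha_i'-\pi|$. The chain rule and Pinsker's inequality give $\mathbb E\sum_i(\alpha_i-\pi)^2\le r$, and likewise for $\alpha'$. Hence
$$\mathbb E\sum_i\Delta_i^2\le4r. \tag{4}$$
The law of $b_i$ given both prefixes depends only on $b_{<i}$. So the conditional probability of $b'$ given $(U,h,b)$ is $\prod_i\kappa_i$, where $\kappa_i$ is the probability of $b_i'$ given $(U,h,b_{\le i},b'_{<i})$.

**Change of measure.** Write $\mathcal A(h\mid b')$ for the probability of output $h$ on the subset of $U$ marked by $b'$. Algorithm 1 builds that subset, with its correct labels, with probability at least $\prod_iq(b_i'\mid b_i)$, where
$$q(1\mid0)=a_0:=\tfrac1{1+\eta},\quad q(0\mid0)=1-a_0,\quad q(1\mid1)=\tfrac tc,\quad q(0\mid1)=1-t.$$
Thus $Q_{S,W}(h)\ge\sum_{b'}\mathcal A(h\mid b')\prod_iq(b_i'\mid b_i)$. Jensen's inequality, applied to the conditional law of $b'$, gives
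$$\mathbb E\log\frac{\mathcal A(h\mid b)}{Q_{S,W}(h)}\le\mathbb E\log\frac{\mathcal A(h\mid b)}{\mathcal A(h\mid b')}+\mathbb E\sum_i\log\frac{\kappa_i}{q(b_i'\mid b_i)}.$$
The left side is the divergence to be bounded. The first term on the right is zero: $(U,h,b)$ and $(U,h,b')$ have the same law, and $\log(\mathcal A(h\mid b)/\Pr[h\mid U])$ is integrable.

**One coordinate.** Condition on $(U,h,b_{<i},b'_{<i})$ and drop the index on $\alpha,\alpha',\Delta$.

The event $b_i=0$ has probability $1-\alpha$. Given it, $b_i'$ has mean $a=\min\{1,\alpha'/(1-\alpha)\}$. Since $a_0(1-\pi)=\pi$,
$$(1-\alpha)|a-a_0|\le|\alpha'-a_0(1-\alpha)|\le\Delta.$$
Also $|a-a_0|\le4\Delta$. This follows from the last display when $\alpha\le3/4$, and from $\Delta\ge1/4$ otherwise. Bounding KL divergence by $\chi^2$ divergence and using $a_0(1-a_0)\ge\eta/4$, this event contributes at most
$$(1-\alpha)\frac{(a-a_0)^2}{a_0(1-a_0)}\le\frac{16\Delta^2}\eta.$$

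Since $\kappa_i\le1$, the event $b_i=1$ contributes at most $(\alpha+\alpha'-1)_+\log(c/t)+2t\alpha$. As $1-2\pi\ge\eta/3$,
$$(\alpha+\alpha'-1)_+\le(\Delta-\eta/3)_+\le\Delta^2/\eta.$$

Now sum over $i$, using (4) and $\mathbb E\sum_i\alpha_i=m$. The total is at most $(4r/\eta)(16+\log(c/t))+2tm$. Since $c/t\ge4$, we have $16\le12\log(c/t)$, and the lemma follows. ∎

## B Proof of Theorem 3.1

We first obtain a learner of small variance, and then distill it.

### B.1 Ensembling without memorizing

Write $L^{(2)}(\mathcal A)$ for the expected loss of $(h_1+h_2)/2$, where $h_1,h_2$ are trained by $\mathcal A$ on independent samples.

**Lemma B.1.** *For every integer $k\ge1$ and $\tau\in(0,1)$ there is $\delta=\delta(k,\tau,c)>0$ with the following property. For every learner $\mathcal A$ and loss there is a learner $\mathcal A'$, with sample size $(1+3/k)m$ and $2m$ additional unlabeled points in expectation, such that on every problem with $\mathtt{leak}(\mathcal A)\le\delta$,*
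$$L(\mathcal A')\le L^{(2)}(\mathcal A)+\tau,\qquad \mathtt{info}(\mathcal A')\le\tau.$$

*Proof.* Split the sample at random into independent blocks $D_0,\dots,D_{k+2}$ of size $m/k$. For $j\ge1$, let $S_j$ be the union of the blocks other than $D_0$ and $D_j$. Draw public unlabeled samples $W_1,W_2$ of size $m$. With $\eta=1/k$, define distributions on pairs $H=(h_1,h_2)$ by
$$Q_j=Q_{S_j,W_1}\otimes Q_{S_j,W_2}.$$
Let $\widetilde Q$ be their pointwise geometric mean. Its total mass is at most $1$. It is nonzero because Algorithm 1 can always produce the empty dataset. For a distribution $\rho$ on pairs, put
$$K(\rho)=\mathrm{KL}(\rho\|\widetilde Q)=\frac1{k+2}\sum_{j=1}^{k+2}\mathrm{KL}(\rho\|Q_j).$$

Let $L(H)$ be the test loss of the midpoint of $H$, and let $\Sigma(H)$ be its total loss on $D_0$. Extend both linearly to distributions. The learner $\mathcal A'$ draws $H$ from $\rho\propto\widetilde Qe^{-\lambda\Sigma}$, with $\lambda=\tau/2$, and outputs the midpoint. This $\rho$ minimizes $\lambda\Sigma(\rho)+K(\rho)$.

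Regard $W_1,W_2$ as the inputs of labeled samples $T_1,T_2$, and compare $\rho$ with $\mathcal A(T_1)\otimes\mathcal A(T_2)$. Lemma 2.1 gives
$$\mathbb E[\lambda\Sigma(\rho)+K(\rho)]\le\frac{\lambda m}kL^{(2)}(\mathcal A)+2\xi m. \tag{5}$$

*Loss.* For fixed $H$, the Poisson moment generating function gives $\mathbb Ee^{-\lambda\Sigma(H)}\le e^{-aL(H)}$ with $a=(\lambda-\lambda^2/2)m/k$. The variational formula for relative entropy gives
$$aL(\rho)-\lambda\Sigma(\rho)-K(\rho)\le\log\sum_H\widetilde Q(H)e^{aL(H)-\lambda\Sigma(H)}.$$
The right side has nonpositive expectation, because $\widetilde Q$ is independent of $D_0$. Combining this with (5) and $L\le1$,
$$L(\mathcal A')\le L^{(2)}(\mathcal A)+\lambda/2+2k\xi/\lambda.$$

*Information.* For $j\ge1$ the distribution $Q_j$ does not depend on $D_j$, so $I(H;D_j\mid D_{-j})\le\mathbb E\,\mathrm{KL}(\rho\|Q_j)$. None of the $Q_j$ depends on $D_0$, so $I(H;D_0\mid D_{-0})\le\mathbb EK(\rho)$. By (3), the information in $H$ about the sample is at most $(k+3)\mathbb EK(\rho)$. Using (5) and dividing by the sample size gives
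$$\mathtt{info}(\mathcal A')\le\lambda+2k\xi.$$
To finish, choose $t$ and then $\delta$ so that $2k\xi\le\tau^2/4$. ∎

### B.2 From small leakage to small variance

Fix a target variance $v\in(0,1)$. Put $\alpha=\varepsilon/4$ and $\tilde\ell(u,y)=\frac12(\ell(u,y)+\alpha|u|^2)$. By convexity of $\ell$, every learner satisfies
$$\widetilde L^{(2)}\le\widetilde L-\tfrac\alpha4\mathtt{var}.$$

Let $R=\lceil8/(\alpha v)\rceil$ and choose $k$ with $(1+3/k)^R\le1+\varepsilon$. Set $\delta_R=\alpha/R$ and, going backwards, $\delta_j=\min\{\delta_{j+1},\delta(k,\delta_{j+1},c)\}$. Starting from $\mathcal A_0=\mathcal A$, obtain $\mathcal A_{j+1}$ by applying Lemma B.1 to $\mathcal A_j$ with loss $\tilde\ell$ and $\tau=\delta_{j+1}$.

Suppose $\mathtt{leak}(\mathcal A)\le\delta_0$. Since $\mathtt{leak}\le\mathtt{info}$, induction gives $\mathtt{leak}(\mathcal A_j)\le\delta_j$ and
$$\widetilde L(\mathcal A_{j+1})\le\widetilde L(\mathcal A_j)-\tfrac\alpha4\mathtt{var}(\mathcal A_j)+\alpha/R.$$
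Summing these inequalities yields
$$L(\mathcal A_j)\le L(\mathcal A)+3\alpha\ \text{ for all }j,\qquad \frac1R\sum_{j<R}\mathtt{var}(\mathcal A_j)\le\frac8{\alpha R}\le v.$$

Let $\mathcal G$ take a sample of size $(1+\varepsilon)m$, run each of $\mathcal A_0,\dots,\mathcal A_{R-1}$ on a thinning of the appropriate size, and average the outputs. By convexity,
$$L(\mathcal G)\le L(\mathcal A)+3\varepsilon/4,\qquad\mathtt{var}(\mathcal G)\le v. \tag{6}$$
This covers $\mu=\mathtt{leak}$ and hence $\mu=\mathtt{info}$. For $\mu=\mathtt{var}$, thinning alone gives (6).

### B.3 From small influence to small variance

For a bounded vector-valued function $F$ of datasets, let $\partial_zF(T)=F(T+z)-F(T)$. With $T$ a sample of size $m$, define
$$\widehat F_l(z_1,\dots,z_l)=\mathbb E\,\partial_{z_1}\cdots\partial_{z_l}F(T),\qquad w_l(F)=\frac{m^l}{l!}\,\mathbb E_{z_1,\dots,z_l\sim P}\|\widehat F_l\|^2.$$
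The Fock space identity [LP11] states that $\mathbb E\|F(T)\|^2=\sum_{l\ge0}w_l(F)$.

Let $\Theta_\rho F(S)$ be the mean of $F$ over $\rho$-thinnings of $S$, regarded at sample size $m/\rho$. Since $\partial_z\Theta_\rho=\rho\,\Theta_\rho\partial_z$,
$$\widehat{(\Theta_\rho F)}_l=\rho^l\widehat F_l,\qquad w_l(\Theta_\rho F)=\rho^lw_l(F). \tag{7}$$

For $g=\Theta_pf$ we have $pv_i=g(S)-g(S-z_i)$. The Mecke formula for Poisson samples, followed by the Fock identity for $\partial_zg$, gives
$$p^2\,\mathtt{infl}_2(\mathcal A)=\frac mp\,\mathbb E_{z,S}\|\partial_zg(S)\|^2=\sum_{l\ge1}l\,p^lw_l(f).$$
Take $\mathcal G=\Theta_\rho f$ with $\rho=1/(1+\varepsilon)$. Then $L(\mathcal G)\le L(\mathcal A)$ by convexity, and for every integer $d\ge1$,
$$\mathtt{var}(\mathcal G)=\sum_{l\ge1}\rho^lw_l(f)\le p^{-d}\,\mathtt{infl}_2(\mathcal A)+\rho^d.$$
Choosing $d$ and then $\delta$ gives (6).

### B.4 Distillation

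**Lemma B.2.** *Let $\mathcal G$ have sample size $n$ and let $\gamma\in(0,1)$. There is a learner $\mathcal B$ with the same sample size, using $O(n\log c/\gamma^2)$ additional unlabeled points in expectation, such that on every problem with $\mathtt{var}(\mathcal G)\le v$,*
$$L(\mathcal B)\le L(\mathcal G)+2\sqrt{2v+\gamma},\qquad \mathtt{var}(\mathcal B)\le6v+2\gamma,\qquad\mathtt{info}(\mathcal B)\le\frac{10v\log c}{\gamma^2}.$$

*Proof.* Let $g$ be the mean prediction of $\mathcal G$ and $T$ the training set. Draw an unlabeled sample of size $n$, and let $\mathcal K$ consist of the values of $g$ on all its labelings. Then $\mathbb E\log|\mathcal K|\le n\log c$. The true labeling gives an independent copy of $g(T)$, so $\mathbb E\min_{h\in\mathcal K}\|h-g(T)\|^2\le2v$.

Draw $N=\lceil18n\log c/\gamma^2\rceil$ further unlabeled points $x_i$. Put $o_i=g(T)(x_i)+\zeta_i$, with independent private standard Gaussian vectors $\zeta_i$. Output the $\hat h\in\mathcal K$ that minimizes $\sum_i|h(x_i)-o_i|^2$.

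For fixed $T$ and $h$, the variable $|h(x_i)-o_i|^2-|\zeta_i|^2$ has mean $\|h-g(T)\|^2$. It is the sum of a term in $[0,2]$ and a conditionally centered Gaussian of variance at most $8$, so it is subgaussian with variance proxy $9$. The maximal inequality gives
$$\mathbb E\|\hat h-g(T)\|^2\le2v+\sqrt{18n\log c/N}\le2v+\gamma.$$
The loss bound follows from convexity and the Lipschitz property. The variance bound follows by comparing $\hat h$ with $\mathbb Eg(T)$.

Finally, compare the law of $(o_i)$ with the standard Gaussian centered at $(\mathbb Eg(T)(x_i))_i$. This gives $I(\hat h;T)\le Nv/2$, and $N\le20n\log c/\gamma^2$. ∎

To prove Theorem 3.1, apply Lemma B.2 to (6) with $\gamma=v^{1/3}$ and $v$ small in terms of $\varepsilon,p,c$. The bounds on $\mathtt{leak}$ and $\mathtt{infl}_2$ follow from those on $\mathtt{info}$ and $\mathtt{var}$. ∎

## C Proof of Theorem 3.2

Fix the sample size $n$ of the chain. Consider families $\phi=(\phi_P)$ of functions $X\to\mathbb R^Y$, with inner product $\langle\phi,\psi\rangle=\mathbb E_{P\sim\Pi}\mathbb E_x\,\phi_P(x)\cdot\psi_P(x)$. Put $\phi^S=\mathbb E[\phi_P\mid S,P_X]$. The transition operator of the chain is $(\mathcal T\phi)_P=\mathbb E[\phi^S\mid P]$.

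Since $\langle\phi,\mathcal T\psi\rangle=\mathbb E\,\phi^S(x)\cdot\psi^S(x)$, the operator $\mathcal T$ is self-adjoint with spectrum in $[0,1]$. It also maps families of models to families of models. With $r_P(x)=P(\cdot\mid x)$,
$$1-\mathtt{err}_j(n)=\max_\phi\langle\mathcal T^j\phi,r\rangle,$$
where the maximum is over families of models. All such families have norm at most $1$.

*(a)* By Theorem 3.1 and thinning, for small enough $\delta$ there is a learner $\mathcal B$ with sample size $n=(1+\varepsilon)m$, error at most $\mathtt{err}(\mathcal A)+\varepsilon/2$, and variance at most $\varepsilon^2/(4j)$. Its public input can be generated from $P_X$ and independent coins. Fix those coins and let $\phi_P=\mathbb E[h\mid P]$.

The conditional expectation $\phi^S$ is the best estimate of $\phi_P$ from the data, so
$$\langle\phi,(1-\mathcal T)\phi\rangle=\mathbb E\|\phi_P-\phi^S\|^2\le\mathbb E\|\phi_P-h\|^2=\mathtt{var}(\mathcal B).$$
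On $[0,1]$ we have $(1-s^j)^2\le j(1-s)$. Hence $\phi-\mathcal T^j\phi$ has squared norm at most $j\,\mathtt{var}(\mathcal B)$, and
$$1-\mathtt{err}(\mathcal B)=\langle\phi,r\rangle\le1-\mathtt{err}_j(n)+\sqrt{j\,\mathtt{var}(\mathcal B)}.$$
Averaging over the coins proves (a).

*(b)* Take $n=m$, let $\phi$ attain the maximum, and put $\psi=\mathcal T^{j-1}\phi$. The learner $S\mapsto\psi^S$ has conditional mean $\mathcal T^j\phi$, so its error is $\mathtt{err}_j(m)$. Its variance is
$$\langle\psi,(\mathcal T-\mathcal T^2)\psi\rangle\le\max_{s\in[0,1]}s^{2j-1}(1-s)\le\frac1{2j}.$$
Apply Lemma B.2 with $v=1/(2j)$ and $\gamma=v^{1/3}$, and take $j$ large. ∎

## D Proofs of Theorem 3.3 and Corollary 3.4

We use the progressive mixture rule [Cat04, Aud09]. Suppose $e^{-\lambda\ell(\cdot,y)}$ is concave for each $y$. Given a prior $Q$ over models and $n$ independent examples, the rule outputs a model whose expected loss is at most
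$$\inf_\rho\left\{\mathbb E_{h\sim\rho}L(h)+\frac{\mathrm{KL}(\rho\|Q)}{\lambda(n+1)}\right\}.$$
For our squared loss one can take $\lambda=1/2$, because $|u-e_y|^2\le2$.

*Proof of Theorem 3.3.* Split the sample into $S$, of size $(1+\eta)m$, and a validation sample of size $\eta m$. Draw unlabeled samples $W_1,W_2$ of size $m$. Run the rule on the validation sample, with prior equal to the law of the midpoint under $Q_{S,W_1}\otimes Q_{S,W_2}$.

Let $T_1,T_2$ be $W_1,W_2$ with their true labels, and take $\rho$ to be the law of the midpoint under $\mathcal A(T_1)\otimes\mathcal A(T_2)$. Its expected loss is $\mathtt{sq}(\mathcal A)-\mathtt{var}(\mathcal A)/4$. By Lemma 2.1 and data processing, its expected divergence from the prior is at most $2\xi m$. The number $n$ of validation examples is independent of this divergence and satisfies $\mathbb E[1/(n+1)]\le1/(\eta m)$. The theorem follows. ∎

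*Proof of Corollary 3.4.* Let $e_0=\mathtt{sq}(\mathcal A)-\mathtt{opt}(m)$. Since $f^*$ is a conditional expectation, $\mathbb E\|h-f^*(T)\|^2=2e_0$. Comparing $f^*$ with $\mathbb Eh$ gives $V\le4e_0+2\,\mathtt{var}(\mathcal A)$.

Take $\eta=V/(64\beta)$ and $t=\eta V/256$. We have $\mathtt{sq}(\mathcal A^+)\ge\mathtt{opt}(m)-2\eta\beta$, so Theorem 3.3 gives
$$\frac V8\le\frac32e_0+2\eta\beta+\frac{4\xi}\eta\le\frac V{16}+\frac{4\xi}\eta.$$
Thus $\xi\ge\eta V/64$. Since $2t=\eta V/128$,
$$\mathtt{leak}(\mathcal A)\ge\frac{\eta^2V}{128\cdot52\,\log(c/t)}.$$
Finally, $c/t=2^{14}c\beta/V^2$ and $c\beta/V^2\ge2$. ∎

## E Proof of Theorem 3.5

For a function $F$ of datasets, regarded at a given sample size, define
$$M_F(T,x)=\max_{z\in T}|F(T)(x)-F(T-z)(x)|,\qquad N(F)=\mathbb E\,M_F(T,x),$$
with an empty maximum equal to $0$. Then $N$ is a seminorm and $N(\Theta_pf)\le\mathtt{infl}_\infty(\mathcal A)$. The triangle inequality gives
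$$M_{\Theta_\rho F}(S,x)\le\mathbb E_JM_F(S_J,x), \tag{8}$$
so $N(\Theta_\rho F)\le N(F)$. By (1), also $N(\Theta_\rho F)^2\le\mathbb E\|F\|^2/(1-\rho)$. Fix $\rho=(1+\varepsilon)^{-1/3}$.

**Changing the subsampling rate.** Let $\Gamma F(T)=\mathbb E\,\Theta_pF(T+T')$, where $T'$ is an independent sample of size $m/p-m$. This operator is used only in the analysis. The triangle inequality gives $N(\Gamma F)\le N(\Theta_pF)\le N(F)$. Therefore $N(\Gamma^if)\le\mathtt{infl}_\infty(\mathcal A)$ for every $i\ge1$.

For an integer $K$, put $f'=(1-\Gamma)^Kf$. The binomial expansion gives $N(f-f')\le2^K\mathtt{infl}_\infty(\mathcal A)$. By (7), $\Gamma$ multiplies $\widehat F_l$ by $p^l$, and so
$$\mathbb E\|\Theta_\rho f'\|^2=\sum_l\rho^l(1-p^l)^{2K}w_l(f)\le s_K:=\sup_{l\ge0}\rho^l(1-p^l)^{2K}.$$
For $F=\Theta_\rho\Theta_\rho f$ we conclude that
$$N(F)\le2^K\,\mathtt{infl}_\infty(\mathcal A)+\sqrt{s_K/(1-\rho)}. \tag{9}$$
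Since $s_K\to0$, choosing $K$ and then $\delta$ makes $N(F)$ as small as we like.

**Removing groups of examples.** Let $G=\Theta_\rho F$. It has sample size $(1+\varepsilon)m$, and $L(G)\le L(\mathcal A)$. Put $r=\lceil2/\varepsilon\rceil$ and
$$\Lambda(S,x)=\max_{R\subseteq S,\ |R|\le2r}|G(S)(x)-G(S-R)(x)|.$$
A thinning of $S-R$ is a thinning of $S$ conditioned to miss $R$. So (8) gives, simultaneously for all $R$,
$$M_G(S-R,x)\le(1-\rho)^{-|R|}\,\mathbb E_JM_F(S_J,x).$$
Removing the examples of $R$ one at a time, we obtain
$$\mathbb E\Lambda\le2r(1-\rho)^{-2r}N(F). \tag{10}$$

**Extending to all datasets.** Fix $x$, and call $S$ *good* if $\Lambda(S,x)\le\varepsilon/4$. The empty dataset is good. Measure distance between datasets by the number of insertions and deletions. If two good datasets are within distance $2r$, comparison with their intersection shows that their values of $G$ at $x$ differ by at most $\varepsilon/2$.

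Let $S^\circ$ be a good dataset nearest to $S$, and let $u$ be the uniform probability vector. Define
$$\mathcal B(S)(x)=u+\Big(1-\frac{\mathrm{dist}(S,S^\circ)}r\Big)_+\big(G(S^\circ)(x)-u\big).$$
Adding an example changes the weight in parentheses by at most $1/r\le\varepsilon/2$, and the vector it multiplies has norm at most $1$. If both weights are positive, the two nearest good datasets are within distance $2r$, so that vector changes by at most $\varepsilon/2$. Hence $\mathcal B$ is $\varepsilon$-stable.

The definition of $\mathcal B$ does not involve $P$, and $\mathcal B$ agrees with $G$ on good datasets. By Markov's inequality,
$$L(\mathcal B)\le L(\mathcal A)+4\,\mathbb E\Lambda/\varepsilon.$$
By (9) and (10), the last term is at most $\varepsilon$ when $\delta$ is small enough. ∎

## F Proof of Proposition 3.6

Identify a model with its expected label in $[-1,1]$. This changes norms by a constant factor.

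*(a)* Predict $h(x)=\sin(\frac1d\sum_iy_i\langle x_i,x\rangle)$. The influence of example $i$ is at most $|\langle x_i,x\rangle|/d$, so $\mathtt{infl}_\infty=O(\sqrt{\log d/d})$.

Put $s=\langle\theta,x\rangle/\sqrt d$. For a training example $(x',y')$ and fixed $x$,
$$\mathbb E\,y'\langle x',x\rangle=b_ds,\qquad b_d=\tfrac12\sqrt d\,\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\to b=\tfrac1{2\sqrt e}.$$
The second moment of $\langle x',x\rangle$ is $d$ and its third absolute moment is $O(d^{3/2})$. The characteristic function of a compound Poisson sum therefore gives $\mathbb Eh(x)=e^{-1/2}\sin(b_ds)+O(d^{-1/2})$.

The variable $s$ converges in law to a standard Gaussian $Z$, and
$$\mathbb E\sin(bZ)\sin Z=\tfrac12\big(e^{-(1-b)^2/2}-e^{-(1+b)^2/2}\big)>0.$$
So the error is at most $\frac12-a$ for an absolute $a>0$ and large $d$. Theorem 3.5 gives (a).

*(b)* By Theorem 3.1, it suffices to show that every learner with sample size at most $2d$ has error at least $\frac12-O(\sqrt{\mathtt{var}})$. The public input is independent of $\theta$, so we fix it and average at the end.

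Flipping one coordinate of $\theta$ changes the law of an example by $O(1/d)$ in $\chi^2$ divergence, and hence the law of the sample by $O(1)$. By Cauchy–Schwarz, the mean of any statistic changes by at most a constant times its standard deviation.

Apply this to the Fourier coefficient $\hat h(B)$ of a nonempty set $B\subseteq[d]$, flipping a coordinate in $B$. With $\theta^B=\prod_{i\in B}\theta_i$, we get
$$\big(\mathbb E\,\theta^B\hat h(B)\big)^2=O\big(\mathbb E\,\mathrm{Var}[\hat h(B)\mid\theta]\big).$$
The conditional mean of the label has Fourier coefficients $a_B\theta^B$, where $a_\emptyset=0$ and $\sum_Ba_B^2\le1$. By Cauchy–Schwarz and Parseval's identity,
$$1-2\,\mathtt{err}=\sum_Ba_B\,\mathbb E\,\theta^B\hat h(B)=O(\sqrt{\mathtt{var}}).\qquad∎$$
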